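# Guessing Numbers of Undirected Graphs: Universality, Non-Linear Strategies and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that hat guessing games on undirected graphs simulate those on directed graphs exactly. From any loopless directed graph $D$ with $n$ vertices we construct a triangle-free undirected graph $G$ with $4695n$ vertices such that the asymptotic guessing numbers satisfy $gn(G)=gn(D)+2973n$. Using a theorem of Yashfe, we deduce that no algorithm decides whether the guessing number of a triangle-free undirected graph reaches a given integer, or whether it equals its Shannon bound. We also give a triangle-free undirected graph with $195$ vertices whose guessing number exceeds its Ingleton bound. On this graph non-linear strategies beat all linear ones. No proof needs a computer.

## 1. INTRODUCTION

In Riis's hat guessing game [14], players on the vertices of a sight graph try to guess their own hat colours, all at once. Directed sight graphs model network coding problems. Undirected ones have appeared much more tractable. Christofides and Markström [8] conjectured that a fractional clique cover always gives an optimal strategy for them. Baber et al. [2] refuted this, but their counterexample still has a linear optimal strategy.

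Among the undirected graphs with at most ten vertices, the search in [2] left only one undetermined, called $R^-$. The Ingleton inequality limits linear strategies on $R^-$ to $20/3$, and it is asked in [2] whether a non-linear strategy does better. Gürpınar [11] combined linear programming, the copy lemma and symmetries to prove $gn(R^-)\le 1847/276$, and pointed out that no algorithm for guessing numbers is known.

Two general questions lie behind this work. Can the guessing number of an undirected graph be determined algorithmically? Can it ever exceed the Ingleton bound? We address both through a reduction from directed graphs.

* Every directed guessing number is, up to an explicit integer, the guessing number of a triangle-free undirected graph of linear size (Theorem 5.1).
* An explicit triangle-free undirected graph has guessing number above its Ingleton bound (Theorem 5.3).
* For triangle-free undirected $G$ and integer $k$, the statement $gn(G)\ge k$ is undecidable. So is the tightness of the Shannon bound (Theorem 5.4).

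We do not determine $gn(R^-)$ itself.

The closest earlier results are the following. For directed networks, Chan and Grant [6] encoded arbitrary entropy vectors in coding problems and showed that abelian group codes do not suffice. Yashfe [16] proved that recognising almost entropic vectors is undecidable. In index coding, codes that mix characteristics can beat linear codes [12, 4], but such mixtures obey the Ingleton inequality. Triangle-free graphs with linear strategies better than the fractional clique cover appear in [5, 3]. We know of no earlier exact reduction from directed to undirected guessing numbers, and of no earlier undirected graph that beats its Ingleton bound.

Section 2 contains the preliminaries. In Section 3 we build an undirected graph on which the games on $D$ and on its reverse are played at the same time. Section 4 constructs auxiliary directed graphs, one of which lets us cancel the contribution of the reverse. The main theorems are in Section 5.

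## 2. Preliminaries

### 2.1 Entropy Region And Information Inequalities

A *polymatroid* on a finite set $V$ is a non-decreasing submodular function $h$ on the subsets of $V$ with $h(\varnothing)=0$. We write unions by juxtaposition and put
$$h(A|B)=h(AB)-h(B),\qquad h(A:B)=h(A)-h(A|B),\qquad tc(h)=\sum_{v\in V}h(v)-h(V).$$
The Ingleton expression is
$$\begin{aligned}\square(a,b,c,d)={}&h(ab)+h(ac)+h(ad)+h(bc)+h(bd)\\&-h(a)-h(b)-h(cd)-h(abc)-h(abd).\end{aligned}$$

We use three classes of polymatroids:

* $\mathcal S$, all polymatroids;
* $\mathcal I$, those with $\square\ge0$ for all quadruples of subsets;
* $\mathcal A$, the *almost entropic* ones, that is, the limits of entropy vectors of finitely valued random variables.

The class $\mathcal A$ is a closed convex cone [17]. Each class is closed under restriction and under *conditioning* $h\mapsto h(\cdot|Z)$. For $\mathcal A$ this follows from convexity. For $\mathcal I$ it follows by adding $Z$ to all four arguments.

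We call $h$ *normalised* if $h(v)\le1$ for all $v$. Its *redundancy* $K(A)=|A|-h(A)$ is then non-negative, non-decreasing and supermodular.

### 2.2 Preliminaries Of Hat Guessing Games

All graphs are finite and loopless. In a directed graph $D$ on $V$, let $N(v)$ be the set of vertices that $v$ sees. The graph $D^r$ has all arcs reversed, and $D$ is *undirected* if $D=D^r$.

A *code* with $s$ colours is a set $\mathcal C\subseteq\mathbb Z_s^V$ on which each $x_v$ is a function of $x_{N(v)}$. Equivalently, it is a set of configurations on which one strategy wins. Put $gn(D,s)=\max\log_s|\mathcal C|$. The asymptotic guessing number is
$$gn(D)=\lim_{s\to\infty}gn(D,s)=\sup_s gn(D,s),$$
see [8, 2]. We also write $\beta(D)=|V|-gn(D)$. This is the broadcast rate of the index coding problem on $D$ [1].

For a polymatroid $h$ on $V$, define
$$err_D(h)=\sum_v h(v|N(v)).$$
We call $h$ *feasible* if it is normalised and $err_D(h)=0$. The uniform distribution on a code, with logarithms in base $s$, gives a feasible $h\in\mathcal A$ with $h(V)=\log_s|\mathcal C|$.

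The *Shannon bound* $Sh(D)$ and the *Ingleton bound* $Ingl(D)$ are the maxima of $h(V)$ over feasible $h$ in $\mathcal S$ and in $\mathcal I$ respectively. Both are values of linear programs. The first bounds all strategies. The second bounds linear strategies over any field and in any dimension, as well as products of such strategies [2].

For $\mathcal K\in\{\mathcal S,\mathcal I,\mathcal A\}$ we need a version that tolerates errors:
$$\beta_{\mathcal K}(D)=\inf\{K(V)+err_D(h):\ h\in\mathcal K\text{ normalised}\}.$$

### 2.3 From Entropy Vectors To Strategies

For positive integers $w_v$, the *blow-up* $D[w]$ replaces $v$ by $w_v$ mutually non-adjacent twins. A code on $D$ in which $v$ uses at most $s^{w_v}$ symbols gives a code on $D[w]$ with $s$ colours. The next lemma is a standard random coding argument.

**Lemma 2.1.** *For every $h\in\mathcal A$ on $V$,*
$$gn(D[w])\ \ge\ \sum_v\min\{w_v,\ h(v:N(v))\}-tc(h).$$

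*Proof.* By continuity, assume that $h$ is the entropy vector, in bits, of a distribution with rational probabilities. For a large multiple $\ell$ of the denominators, let $T$ be the set of length-$\ell$ sequences with exactly this empirical distribution. Its projection $T_A$ to $A\subseteq V$ has size $2^{\ell h(A)+o(\ell)}$. Each projection between two such sets has fibres of equal size.

Let $m_v$ be the minimum in the statement and fix $\delta>0$. Independently for each $v$, choose a uniformly random subset $A_v\subseteq T_v$ of size $a_v=\lceil2^{\ell(m_v-\delta)}\rceil$. Call $x\in T\cap\prod_vA_v$ *good* if, for each $v$, the symbol $x_v$ is the only $y\in A_v$ with $(y,x_{N(v)})\in T_{vN(v)}$. The good words form a code.

Given $x\in\prod_vA_v$, there are at most $2^{\ell h(v|N(v))+o(\ell)}$ competitors $y$ at $v$. Each lies in $A_v$ with probability $(a_v-1)/(|T_v|-1)$. So $x$ fails to be good with probability at most $2^{-\ell\delta+o(\ell)}$. The expected number of good words is therefore
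$$(1-o(1))\,|T|\prod_v \frac{a_v}{|T_v|}.$$
Take $s=2^\ell$, let $\ell\to\infty$, and then let $\delta\to0$. ∎

We write $D_1\sqcup D_2$ for the disjoint union. The *join* $D_1\vee D_2$ is obtained from it by adding all arcs between the two parts, in both directions. Part (c) below is known [1].

**Lemma 2.2.**

(a) *$\beta_{\mathcal A}=\beta$.*

(b) *Each $\beta_{\mathcal K}$ can only decrease on passing to an induced subgraph, is superadditive over disjoint unions, and is at least $m$ on the edgeless graph $E_m$ with $m$ vertices.*

(c) *$\beta(D_1\sqcup D_2)=\beta(D_1)+\beta(D_2)$ and $\beta(D_1\vee D_2)=\max_i\beta(D_i)$.*

*Proof.* (a) Uniform distributions on codes give $\beta_{\mathcal A}\le\beta$. For normalised $h$ and $w=1$, Lemma 2.1 reads $gn(D)\ge h(V)-err_D(h)$. This is the opposite inequality.

(b) Let $V=V_1\sqcup V_2$ and let $h'=h(\cdot|V_2)$ on $V_1$, with redundancy $K'$. Then $K(V)=K'(V_1)+K(V_2)$. Each error term of $h'$ on the induced subgraph is at most the corresponding term of $h$. This proves the first claim. If there are no arcs between the parts, restriction to $V_2$ preserves the error terms there, which proves the second. The third follows from $h(V)\le\sum_v h(v)$.

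(c) The lower bounds follow from (a) and (b). For the union, take a product of codes.

For the join, take optimal codes for $D_1$ and $D_2$ with $s$ colours, and let $\mu$ be the smaller of their densities. With positive probability, $m=\lceil(1+|V|\ln s)/\mu\rceil$ random translates of the $i$th code cover $\mathbb Z_s^{V_i}$. So there are maps $\varphi_i:\mathbb Z_s^{V_i}\to\mathbb Z_m$ whose fibres are codes. Every fibre of $\varphi_1(x)+\varphi_2(y)$ is a code for the join, because each player sees the whole other part. One fibre has density at least $1/m$, and $\log_sm\to\max_i\beta(D_i)$. ∎

## 3. Symmetrisation Of Sight Graphs

Simply making each arc of $D$ bidirectional would create new strategies. We use two layers of players instead. Each layer reconstructs the hats of the other, one by playing the game on $D$ and the other by playing the game on $D^r$.

**Definition 3.1.** Let $D$ have vertex set $V$ with $|V|=n$, and let $J=V\times\{1,\dots,5\}$. For $j=(v,i)\in J$ put
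$$N^+(j)=\{(u,i')\in J:\ u\in N(v)\cup\{v\}\}\setminus\{j\}.$$
Define $N^-(j)$ in the same way from $D^r$. The undirected graph $U(D)$ has vertices $p_j,q_j,r_j$ for $j\in J$, and edges
$$r_jp_j,\qquad r_jq_j,\qquad q_jp_{j'}\quad(j'\in N^+(j)).$$

Since $j'\in N^+(j)$ if and only if $j\in N^-(j')$, the neighbours of $p_j$ are $r_j$ and $q_{N^-(j)}$. The three layers $P,Q,R$ are independent sets, and $p_j$ is not adjacent to $q_j$. Hence $U(D)$ is triangle-free. It has $15n$ vertices.

**Proposition 3.2.** *Every $h\in\mathcal K$ that is feasible for $U(D)$ satisfies*
$$h(PQR)\le10n-\beta_{\mathcal K}(D)-\beta_{\mathcal K}(D^r).\tag{1}$$
*Moreover,*
$$gn(U(D))=10n-\beta(D)-\beta(D^r).\tag{2}$$

*Proof.* We first give the strategy. Let $\mathcal C$ and $\mathcal C'$ be codes for $D$ and $D^r$. Take all configurations such that
$$\Big(\sum_ip_{(v,i)}\Big)_{v}\in\mathcal C,\qquad \Big(\sum_iq_{(v,i)}\Big)_{v}\in\mathcal C',\qquad r_j=p_j+q_j\quad(j\in J).$$
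There are $s^{8n}|\mathcal C||\mathcal C'|$ of them.

For $j=(v,i)$, the player $q_j$ sees the $p$-sums of all $u\in N(v)$ and deduces the $p$-sum of $v$. This player also sees the four other summands, so it obtains $p_j$ and then $q_j=r_j-p_j$. The player $p_j$ proceeds symmetrically, and $r_j$ adds the two hats it sees. This proves "$\ge$" in (2). The other direction follows from (1) and Lemma 2.2(a).

To prove (1), define the non-negative numbers
$$\varepsilon_j=1-h(q_j|P),\qquad\eta_j=1-h(p_j|Q),\qquad c_j=\varepsilon_j+\eta_j.$$
We claim that
$$h(p_j\,|\,p_{N^+(j)})\le c_j,\qquad h(q_j\,|\,q_{N^-(j)})\le c_j.\tag{3}$$
Feasibility gives $h(r_j|p_jq_j)=0$ and $h(p_j|r_jQ)=0$. Therefore
$$h(p_j|r_jq_j)=h(p_j|q_j)-h(r_j|q_j)\le1-h(r_j|Q)\le1-h(p_j|Q)=\eta_j.$$
With $Z=p_{N^+(j)}$ we also have $h(q_j|r_jZ)=0$. Hence
$$h(p_j|Z)+h(q_j|P)\le h(p_jq_j|Z)\le h(r_j)+h(q_j|r_jZ)+h(p_j|r_jq_j)\le1+\eta_j.$$
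This is the first half of (3). The second half is symmetric.

For each $v$, choose one of the five indices $(v,i)$ with the least $c_j$. Let $J_0$ be the set of chosen indices, which we identify with $V$. Put $J_1=J\setminus J_0$ and $\gamma=\sum_{j\in J_0}c_j$. Then
$$\sum_{j\in J_1}c_j\ge4\gamma.\tag{4}$$
By (3), the polymatroid $h(\cdot|p_{J_1})$ on $p_{J_0}$ has error at most $\gamma$ for $D$. Likewise, $h(\cdot|Pq_{J_1})$ on $q_{J_0}$ has error at most $\gamma$ for $D^r$. Both are normalised members of $\mathcal K$. The chain rule gives
$$h(P)\le4n+\big(n-\beta_{\mathcal K}(D)+\gamma\big),$$
$$h(Q|P)\le\sum_{j\in J_1}(1-\varepsilon_j)+\big(n-\beta_{\mathcal K}(D^r)+\gamma\big).$$
Since $h(R|PQ)=0$, we obtain
$$h(PQR)\le10n-\beta_{\mathcal K}(D)-\beta_{\mathcal K}(D^r)+2\gamma-\sum_{j\in J_1}\varepsilon_j.$$
Exchanging $P$ and $Q$ gives the same bound with $\eta_j$ in place of $\varepsilon_j$. The average of the two bounds, together with (4), yields (1). ∎

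## 4. Sight Graphs From Information Quantities

### 4.1 Splitting Random Variables

Let $E$ be a finite set of *letters*. A *type* is a pair $\tau=(e,C)$ with $e\in C\subseteq E$. Let $\mathcal L$ be a set of types in which every letter occurs as a first coordinate. The directed graph $S(\mathcal L)$ has vertex set $\mathcal L$, and $(e,C)$ sees every other $(e',C')$ with $e'\in C$. This is the usual way of splitting a message among several receivers in index coding (compare [15]).

**Lemma 4.1.** *For every $f\in\mathcal A$ on $E$,*
$$gn(S(\mathcal L)[w])\ge\sum_{\tau=(e,C)\in\mathcal L}\min\{w_\tau,\ f(e:C\setminus e)\}-tc(f).$$

*Proof.* By continuity, let $f$ come from variables $Y_e$ with rational probabilities. Refine each $Y_e$ with private randomness so that it becomes uniform on a cyclic group. This changes neither $tc$ nor the mutual information between disjoint sets of letters.

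Independently for each $e$, split $Y_e$ into shares $X_{(e,C)}$, uniformly subject to their sum being $Y_e$. Each share has entropy $H(Y_e)$, and the shares have the same $tc$ as the $Y_e$. The vertex $\tau=(e,C)$ sees the other shares of $Y_e$ and all shares of $Y_{C\setminus e}$. So $H(X_\tau|X_{N(\tau)})\le H(Y_e|Y_{C\setminus e})$. Now apply Lemma 2.1. ∎

For $X\subseteq E$, let $[X]$ be the set of vertices of $S(\mathcal L)[w]$ whose letter lies in $X$. A vertex of type $\tau=(e,C)$ sees only vertices of $[C]$ of other types. Since $K$ is non-decreasing, every normalised $h$ satisfies
$$K([C])-K([C\setminus e])\ \ge\sum_{v\text{ of type }\tau}\big(1-h(v|N(v))\big).\tag{5}$$
The same holds with any superset of $C$ in place of $C$ on the left.

### 4.2 A Graph From The Ingleton Inequality

Take $E=\{a,b,c,d\}$ with the following types and weights.

| type | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
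|---|---|---|---|---|---|---|---|---|---|
| $e$ | $a$ | $a$ | $b$ | $c$ | $c$ | $c$ | $d$ | $d$ | $d$ |
| $C$ | $ab$ | $acd$ | $E$ | $ac$ | $bc$ | $E$ | $ad$ | $bd$ | $E$ |
| $w$ | 1 | 2 | 2 | 1 | 1 | 2 | 1 | 1 | 2 |

Let $F=S(\mathcal L)[w]$. It has 13 vertices. We need the exact value of $\beta(F^r)$ and a strictly smaller bound on $\beta(F)$.

**Lemma 4.2.**

(a) *$\beta_{\mathcal I}(F)\ge13/3$.*

(b) *$\beta_{\mathcal S}(F^r)\ge13/3$.*

(c) *$\beta(F^r)=13/3$.*

(d) *$\beta(F)\le\frac{13}3-\frac13\log_2\frac98<\frac{13}3-\frac1{18}$.*

*Proof.* (a) Summing (5) over the nine types gives
$$13-err_F(h)\le3K(V)-\square([a],[b],[c],[d])-K([a])-2K([b]).$$
For $h\in\mathcal I$ the right side is at most $3K(V)$. Hence $K(V)+err_F(h)\ge13/3$.

(b) The argument is in the spirit of Cheung's work on matroid adjoints [7]. Let $h$ be normalised, and let neighbourhoods refer to $F^r$. The function $g(A)=K(V)-K(V\setminus A)$ is a polymatroid with $g(V)=K(V)$. If $A$ avoids $v$ and $N(v)$, then $g(v|A)\ge1-h(v|N(v))$.

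Identify a type with its set of vertices, and let $\omega_\tau$ be the sum of $1-h(v|N(v))$ over this set. In $F^r$, a vertex with letter $e$ sees neither its twins nor any type whose set omits $e$. So $g(\tau|A)\ge\omega_\tau$ whenever $A$ consists of types whose sets omit the letter of $\tau$. This gives
$$g(V)\ge\omega_9+g(145),\qquad g(V)\ge\omega_6+g(178),\qquad g(V)\ge\omega_3+g(247),$$
$$g(1)\ge\omega_1,\qquad g(47)\ge\omega_7+\omega_4,\qquad g(258)\ge\omega_8+\omega_5+\omega_2.$$
Submodularity and monotonicity give
$$g(145)+g(178)\ge g(1)+g(4578),\qquad g(4578)+g(247)\ge g(47)+g(258).$$
The sum of these eight inequalities is $3K(V)\ge13-err_{F^r}(h)$, which proves (b).

(c) The lower bound follows from (b). For the upper bound, let $x,y$ be independent uniform bits and consider the nine tuples $(Y_a,Y_b,Y_c,Y_d)$ below. For each tuple we list the types with $I(Y_e:Y_{C\setminus e})=1$. For the other types this quantity is $0$.

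| group | tuples | types | $tc$ of each |
|---|---|---|---|
| 1 | $(x,0,x,0)$, $(x,0,0,x)$, $(0,x,x,0)$, $(0,x,0,x)$ | 246, 279, 356, 389 | 1 |
| 2 | $(x+y,0,x,y)$, $(0,x+y,x,y)$ | 269, 369 | 1 |
| 3 | $(x,x,x,x)$ | all nine | 3 |
| 4 | $(x,x,x,0)$, $(x,x,0,x)$ | 123456, 123789 | 2 |

Each type $\tau$ is listed $3w_\tau$ times. Give every vertex three bits, and allot to each tuple one bit $\xi_\tau$ from each of its listed types, using every bit once.

Fix a tuple. The linear relations among its non-constant entries form a subspace of $\mathbb F_2^E$ of dimension $tc$. For each listed $\tau=(e,C)$, this subspace contains a vector $z_\tau$ supported in $C$ with $z_\tau(e)=1$. Impose the condition
$$\sum_\tau\xi_\tau z_\tau=0,$$
which has rank at most $tc$. Its coordinate $e$ expresses $\xi_{(e,C)}$ through bits of other types whose sets contain $e$. These types are visible in $F^r$.

Over the nine tuples we impose at most 13 independent equations on 39 bits. Thus $gn(F^r,8)\ge26/3$, as required.

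(d) We use a four-atom distribution of the kind studied in [10]. Let $Y_c,Y_d$ be uniform bits that differ with probability $1/3$. Let $Y_a$ be their minimum and $Y_b$ their maximum. Call the entropy vector $f_0$, and put $L=\log_23$. Then
$$f_0(a)=f_0(b)=L-\tfrac23,\qquad f_0(ab)=L,\qquad f_0(E)=L+\tfrac13.$$
Each of the pairs $ac,ad,bc,bd$ has entropy $L/2+2/3$, and $Y_a+Y_b=Y_c+Y_d$.

For $i=1,\dots,4$, let $f_i$ be the sum of the entropy vectors in group $i$. The values of $f_i(e:C\setminus e)$ and $tc(f_i)$ are as follows.

| | type 1 | types 2, 3 | types 4, 5, 7, 8 | types 6, 9 | $tc$ |
|---|---|---|---|---|---|
| $f_0$ | $L-4/3$ | $L-2/3$ | $L/2-1/3$ | 1 | $L+1/3$ |
| $f_1$ | 0 | 2 | 1 | 2 | 4 |
| $f_2$ | 0 | 1 | 0 | 2 | 2 |
| $f_3$ | 1 | 1 | 1 | 1 | 3 |
| $f_4$ | 2 | 2 | 1 | 1 | 4 |

The vector
$$f=f_0+\frac{2-L}6f_1+\frac{L-1}3(f_2+f_3)+\frac{4-2L}3f_4$$
is almost entropic, since the coefficients are positive. Its values in the first four columns are $1,2,1,2$, which are the weights $w$. Lemma 4.1 now gives
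$$\beta(F)\le tc(f)=\frac{16-2L}3=\frac{13}3-\frac13\log_2\frac98.$$
The strict inequality in (d) holds because $(9/8)^6>2$. ∎

### 4.3 Graphs From Matroids

Let $M$ be a matroid on $E\neq\varnothing$ without loops or coloops. Denote its rank function by $\mathrm{rk}$, its nullity by $\nu(X)=|X|-\mathrm{rk}(X)$, and put $\rho=\nu(E)$. Let $D_M=S(\mathcal L)$, where $\mathcal L$ consists of all $(e,C)$ with $C$ a circuit containing $e$. This is a split form of the matroid index coding instance of [4].

**Lemma 4.3.** *We have $\beta_{\mathcal S}(D_M)\ge\rho$. Moreover, $\beta(D_M)=\rho$ if and only if $\mathrm{rk}$ is almost entropic.*

*Proof.* Fix a basis and pair each element outside it with its fundamental circuit. These $\rho$ vertices induce an edgeless graph, so Lemma 2.2(b) gives the first claim. If $\mathrm{rk}\in\mathcal A$, Lemma 4.1 with $f=\mathrm{rk}$ gives $\beta(D_M)\le\rho$.

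Conversely, suppose $\beta(D_M)=\rho$. A limit of entropy vectors of optimal codes gives a feasible $h\in\mathcal A$ with $K(V)=\rho$.

If adding $e$ to $X$ increases $\nu$, then $e$ lies in a circuit inside $X\cup\{e\}$. By (5), $K([X])$ then increases by at least 1. So $K([X])-\nu(X)$ is non-decreasing in $X$. It vanishes at $\varnothing$ and at $E$, and hence
$$K([X])=\nu(X)\qquad\text{for all }X\subseteq E.$$

Choose one vertex $v_e\in[e]$ for each $e$, and let $W$ be the set of remaining vertices. Feasibility and the absence of coloops give
$$K(V\setminus v_e)=\rho-1=K([E\setminus e]).$$
By supermodularity, adding $[e]\setminus v_e$ to any set disjoint from $[e]$ leaves $K$ unchanged. Doing this for each $e\notin X$ shows that $K(Wv_X)=K([X])=\nu(X)$, where $v_X=\{v_e:e\in X\}$. In particular $K(W)=0$, so
$$h(v_X|W)=|X|-\nu(X)=\mathrm{rk}(X).$$
Thus $\mathrm{rk}$ is obtained from $h$ by conditioning, and it is almost entropic. ∎

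## 5. Our Results

**Theorem 5.1.** *From a loopless directed graph $D$ with $n\ge1$ vertices one can construct, in polynomial time, a triangle-free undirected graph $G(D)$ with $4695n$ vertices such that*
$$gn(G(D))=gn(D)+2973n.$$

*Proof.* Let $A$ be the disjoint union of $18n$ copies of $F^r$. By Lemmas 2.2 and 4.2,
$$\beta(A)=78n,\qquad\beta(A^r)\le77n.$$
Put $T=(D\sqcup A)\vee E_{78n}$. This graph has $n+234n+78n=313n$ vertices, and its reverse is $(D^r\sqcup A^r)\vee E_{78n}$. Since $\beta(D^r)\le n$, Lemma 2.2(c) gives
$$\beta(T)=\beta(D)+78n,\qquad\beta(T^r)=78n.$$
Let $G(D)=U(T)$, which has $15\cdot313n=4695n$ vertices. By (2),
$$gn(G(D))=3130n-156n-\beta(D)=2973n+gn(D).\qquad∎$$

**Remark 5.2.** It follows that directed graphs and triangle-free undirected graphs have the same guessing numbers modulo 1. An algorithm that approximates guessing numbers to any prescribed additive error exists for one class if and only if it exists for the other. In terms of index coding, the theorem reads $\beta(G(D))=\beta(D)+1721n$.

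**Theorem 5.3.** *The triangle-free undirected graph $U(F)$ has 195 vertices and satisfies*
$$Ingl(U(F))\le\frac{364}3<\frac{364}3+\frac13\log_2\frac98\le gn(U(F)).$$

*Proof.* By Lemma 4.2(a) and (b), both $\beta_{\mathcal I}(F)$ and $\beta_{\mathcal I}(F^r)$ are at least $13/3$. So (1) bounds $Ingl(U(F))$ by $130-26/3=364/3$. The lower bound on $gn(U(F))$ follows from (2) and Lemma 4.2(c) and (d). ∎

For the last theorem we use two known results.

* No algorithm decides whether a given integer-valued function on the subsets of a finite set is almost entropic (Yashfe [16]).
* From an integer polymatroid one can compute a matroid, its free expansion, which is almost entropic if and only if the polymatroid is (Matúš [13]; see [9, Theorem 12]).

**Theorem 5.4.** *The following problems are undecidable for triangle-free undirected graphs $G$.*

(a) *Given $G$ and an integer $k$, decide whether $gn(G)\ge k$.*

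(b) *Given $G$, decide whether $gn(G)=Sh(G)$.*

*Proof.* The polymatroid axioms can be checked directly. So, by the two quoted results, it is undecidable whether a matroid $M$ is almost entropic. Deleting loops and coloops does not affect this property, and we may assume that $M$ is non-empty and has none.

Let $D=D_M$ have $n$ vertices. Put $G=G(D)=U(T)$ and $k=2974n-\rho$. Theorem 5.1 gives $gn(G)=2974n-\beta(D)$. By Lemma 4.3, $gn(G)\ge k$ if and only if $M$ is almost entropic. This proves (a).

Lemmas 2.2(b), 4.2(b) and 4.3 give $\beta_{\mathcal S}(T)\ge\rho+78n$ and $\beta_{\mathcal S}(T^r)\ge78n$. By (1),
$$gn(G)\le Sh(G)\le k.$$
Hence $M$ is almost entropic if and only if both $Sh(G)=k$ and $gn(G)=Sh(G)$. The first condition is decidable by linear programming, so the second is undecidable. ∎

## 6. Conclusion

Requiring a sight graph to be undirected and triangle-free restricts its guessing number only by an integer shift. In particular, no algorithm, whatever information inequalities and symmetries it uses, can determine in every undirected instance whether a given bound is reached. The Ingleton bound is also not a valid upper bound for undirected graphs, so a proof that $gn(R^-)=20/3$ would have to use the particular structure of $R^-$. We have not tried to minimise the sizes of our graphs. It remains open how small an undirected graph can be while beating its Ingleton bound, and whether $R^-$ is such a graph.
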